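\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}

\title{FeDXT: Optimal Federated Learning for Deep X-Risk Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of finding an $\epsilon$-stationary point of a smooth X-risk $\E_{\z}f(\E_{\z'}\ell(h(\w,\z),h(\w,\z')))$ whose $n$ data points are spread over $N$ clients. The FeDXL2 algorithm of Guo, Jin, Luo and Yang uses $O(\sqrt M/\epsilon^3)$ communication rounds and $O(M/\epsilon^4)$ samples per client. Here $M$ is the largest number of outer data points on a client, and a sample is one evaluation of the network $h$. Under weaker assumptions, we obtain $O(1/\epsilon^2)$ rounds and $O(1/(N\epsilon^3))$ expected samples per client. Our algorithm, FeDXT, \textbf{reconstructs inner estimates on demand} from a few past models arranged in a tree. Its numbers of rounds, client contacts and samples are simultaneously $O(\min\{\sqrt m,1/\epsilon\}/\epsilon^2)$, with $m=1$, $N$ and $n$ respectively. We prove \textbf{matching lower bounds} for all three against randomized algorithms. For bounded scalar scores, the number of pairwise loss evaluations is also $O(1/\epsilon^3)$.
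\end{abstract}

\section{Introduction}
We study the following problem in \textbf{federated learning (FL)}:
\begin{equation}\label{eq:F}
\min_{\w\in\R^d}F(\w)=\frac1N\sum_{i=1}^N\E_{\z\in\cS_1^i}\,f\bigg(\underbrace{\frac1N\sum_{j=1}^N\E_{\z'\in\cS_2^j}\,\ell\big(h(\w,\z),h(\w,\z')\big)}_{g(\w,\z)}\bigg).
\end{equation}
Client $i$ owns the nonempty finite sets $\cS_1^i$ and $\cS_2^i$, and $\E_{\z\in\cS}$ is the average over $\cS$. The network $h(\w,\cdot)$ has outputs in $\R^{d_o}$, the loss $\ell$ compares two outputs, and $f$ may be nonconvex. We write $\cS_1,\cS_2$ for the pooled data, $n=|\cS_1|+|\cS_2|$ and $M=\max_i|\cS_1^i|$. Problem~\eqref{eq:F} is an instance of deep X-risk optimization (DXO). It includes AUC maximization, where $f$ is linear, and partial AUC maximization and contrastive learning, where $f$ is a logarithm.

Guo et al.~\cite{fedxl} gave the first provable FL algorithms for~\eqref{eq:F}. For nonlinear $f$, their main result (Theorem~3.4 and the remark after it) reaches $\E\|\nabla F\|^2\le\epsilon^2$ with $O(\sqrt M/\epsilon^3)$ rounds and $O(M/\epsilon^4)$ samples per client. For empirical risk minimization (ERM), $O(1/\epsilon^2)$ rounds and $O(1/(N\epsilon^3))$ samples per client are attainable~\cite{patel}. Guo et al.\ leave the gap in communication open.

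Either cost can be traded against the other to some extent. For example, batches of size $1/\epsilon^2$ give $O(1/\epsilon^2)$ rounds at the price of $1/\epsilon^4$ samples. The obstacle to matching ERM in both is that every outer point $\z$ has its own inner value $g(\w,\z)$. A table of estimates, as in FeDXL2, refreshes an entry only when its point is drawn, and this causes the factor $M$. One could instead define a recursive estimator for all $\z$ and evaluate it only at the points drawn. With the usual recursion, however, each such point must be passed through up to $1/\epsilon$ earlier models.

We run the recursion along a shallow tree. The estimate at a newly drawn point then needs only the models on one path to the root. The gradient estimator uses the same tree, so its large batches are drawn exactly when that path is short. As a result, the reconstruction costs only a constant factor.

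Our contributions are the following.
\begin{itemize}
\item We propose FeDXT, which uses $O(1/\epsilon^2)$ rounds, $O(\min\{\sqrt N,1/\epsilon\}/\epsilon^2)$ client contacts and $O(\min\{\sqrt n,1/\epsilon\}/\epsilon^2)$ samples in total (Theorem~\ref{thm:main}). This holds for every output dimension and needs no smoothness beyond Lipschitz gradients.
\item For bounded scalar scores, we reduce the work spent on pairs to $O(1/\epsilon^3)$ as well (Theorem~\ref{thm:scalar}). For this class, that removes the factor $|\cS_1|$ from the centralized bound $O(|\cS_1|/\epsilon^3)$ of \cite{msvr,msvr26}.
\item We prove that none of the three bounds in Theorem~\ref{thm:main} can be improved in its dependence on $\epsilon$, $N$ or $n$, even with local updates and unrestricted messages (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}
\noindent\textbf{FL for ERM.} Recursive gradient estimators originate in SARAH~\cite{sarah} and SPIDER~\cite{spider}, and federated versions appear in \cite{stem,patel}. Several nested reference points were used by Zhou et al.~\cite{snvrg}. Binary trees of gradient differences were used in private optimization~\cite{asi,arora}. We borrow the tree from these works. What we add is its use for evaluating inner estimates at new points, and a batch schedule that is optimal for contacts and samples at once.

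\medskip\noindent\textbf{FL for Non-ERM Problems.} The idea of exchanging network outputs while keeping Jacobians local is due to Guo et al.~\cite{fedxl}, and we retain it. Vangapally et al.~\cite{cyclic} extend their rates for linear $f$ to cyclic participation. In federated conditional stochastic optimization~\cite{fcso}, each inner expectation is local to a client. In FedDRO~\cite{feddro}, the inner function is global but does not depend on an outer point. Neither formulation contains~\eqref{eq:F}.

\begin{table}[t]
\centering\small
\caption{Orders of the cost of finding an $\epsilon$-stationary point. Earlier bounds are quoted as published. The centralized ones apply to more general problems and charge for each pair $(\z,\z')$. The last row also holds under that accounting.}\label{tab:compare}
\medskip
\begin{tabular}{llccl}
\toprule
&Method&Rounds&Total samples&Restriction\\
\midrule
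Centralized&BSpiderBoost \cite{bsgd}&--&$\epsilon^{-5}$&\\
&SOX \cite{sox}&--&$|\cS_1|\epsilon^{-4}$&\\
&MSVR \cite{msvr,msvr26}&--&$|\cS_1|\min\{\sqrt{|\cS_2|},\epsilon^{-1}\}\epsilon^{-2}$&\\
&MSVR \cite{msvr26}&--&$\min\{\sqrt{|\cS_1||\cS_2|},\epsilon^{-1}\}\epsilon^{-2}$&linear $f'$\\
&E-BSpiderBoost \cite{debias}&--&$\epsilon^{-3.5}$&higher smoothness\\
\midrule
Federated&FeDXL1 \cite{fedxl}&$\epsilon^{-3}$&$\epsilon^{-4}$&linear $f$\\
&FeDXL2 \cite{fedxl}&$\sqrt M\epsilon^{-3}$&$NM\epsilon^{-4}$&\\
&Theorem~\ref{thm:main}&$\epsilon^{-2}$&$\min\{\sqrt n,\epsilon^{-1}\}\epsilon^{-2}$&\\
&Theorem~\ref{thm:scalar}&$\epsilon^{-2}$&$\epsilon^{-3}$&bounded scalar $h$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Centralized Algorithms for DXO.} Zhang and Xiao~\cite{zhangxiao} apply recursive estimators to both inner values and gradients when the inner function does not depend on $\z$. Table~\ref{tab:compare} lists results for the coupled case. Multilevel Monte Carlo gives rates of order $\epsilon^{-4}$, up to logarithms~\cite{mlmc21}. Hu et al.~\cite{mlmc24} combine it with SPIDER to approach the rates for unbiased oracles, under conditions imposed on the multilevel estimators. We need no such conditions. Instead we use two features of~\eqref{eq:F}: all outer points share one inner distribution, and the loss sees only network outputs.

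\medskip\noindent\textbf{Lower Bounds.} For ERM, $\Omega(1/\epsilon^2)$ rounds are necessary for zero-respecting algorithms~\cite{patel}, and $\Omega(1/\epsilon^3)$ samples are necessary under mean-squared smoothness~\cite{arjevani}. Peng et al.~\cite{peng} recently proved $\Omega(n+\sqrt n/\epsilon^2)$ for individually smooth finite sums. Our class is more restrictive than those of \cite{arjevani,peng}, because every $h(\cdot,\z)$ must be both smooth and Lipschitz, so we give a separate construction. It builds on the two-sided chain and the treatment of distant queries in~\cite{carmon}, the odd--even split in~\cite{as15}, and the localization of noise in~\cite{arjevani}. As in~\cite{peng}, passing one link of the chain requires querying many components.

\section{FeDXT for DXO}
Let $P_1$ be the law of a uniform point of $\cS_1^i$ on a uniform client $i$, and define $P_2$ in the same way. We abbreviate $\ell(\w,\z,\z')=\ell(h(\w,\z),h(\w,\z'))$, so that
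\begin{equation}\label{eq:grad}
\nabla F(\w)=\E_{\z\sim P_1,\z'\sim P_2}\big[f'(g(\w,\z))\,\nabla_\w\ell(\w,\z,\z')\big].
\end{equation}

We count three resources. In a \emph{round}, the server sends messages to some clients, which compute and reply. A \emph{contact} is the participation of one client in one round. A \emph{sample} is one evaluation of $h$ and its Jacobian at a pair $(\w,\z)$ by the owner of $\z$. A point evaluated at several models is charged once for each model. An iteration of FeDXL2 uses a constant number of samples, so this agrees with the measure in~\cite{fedxl}.

\subsection{FeDXT for DXO with general outputs}
\noindent\textbf{The tree.} Fix an integer $K\ge0$. The \emph{level} $k(t)$ of iteration $t\ge0$ is the largest $k\le K$ such that $2^k$ divides $t$. Iterations of level $K$ are \emph{roots}. Every other iteration has the \emph{parent} $p(t)=t-2^{k(t)}$, whose level is higher. The path $\cA(t)=\{t,p(t),p(p(t)),\dots\}$ ends at a root and has at most $K-k(t)+1$ elements. By convention, a term indexed by the parent of a root is zero.

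At iteration $t$ we draw a batch $\cB_t$ of $b_{k(t)}$ points from $P_2$ and a batch $\cP_t$ of $b_{k(t)}$ pairs from $P_1\otimes P_2$. All draws are independent. There are two options for the roots.
\begin{itemize}
\item With \emph{sampled roots}, $b_K=B$ for a parameter $B$, and we put $\bar n=B$.
\item With \emph{exact roots}, the batch averages at a root are replaced by expectations under $P_2$ and $P_1\otimes P_2$. This takes one sample for each data point, and we put $\bar n=n$.
\end{itemize}

\noindent\textbf{The estimators.} For every $\z\in\cS_1$, we estimate $g(\w_t,\z)$ by
\begin{equation}\label{eq:u}
u_t(\z)=\sum_{s\in\cA(t)}\E_{\z'\in\cB_s}\big[\ell(\w_s,\z,\z')-\ell(\w_{p(s)},\z,\z')\big].
\end{equation}
The server keeps the outputs of the batches $\cB_s$ for $s\in\cA(t)$. It can therefore compute $u_t(\z)$ and $u_{p(t)}(\z)$ as soon as it receives $h(\w_s,\z)$ for $s\in\cA(t)$. The gradient estimator is
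\begin{equation}\label{eq:v}
\vv_t=\vv_{p(t)}+\E_{(\z,\z')\in\cP_t}\big[G_t(\z,\z')-G_{p(t)}(\z,\z')\big],\qquad G_s(\z,\z')=f'(u_s(\z))\nabla_\w\ell(\w_s,\z,\z').
\end{equation}
The chain rule divides $G_s$ between the owners of $\z$ and $\z'$:
\begin{equation}\label{eq:split}
\begin{split}
G_s(\z,\z')&=\nabla h(\w_s,\z)^\top\alpha_{s,1}+\nabla h(\w_s,\z')^\top\alpha_{s,2},\\
\alpha_{s,j}&=f'(u_s(\z))\,\nabla_j\ell\big(h(\w_s,\z),h(\w_s,\z')\big),\qquad j=1,2.
\end{split}
\end{equation}
Here $\nabla_j$ is the gradient in the $j$th argument. The coefficients $\alpha_{s,j}\in\R^{d_o}$ depend only on outputs, so the server can compute them. Algorithm~\ref{alg} gives the protocol.

\begin{algorithm}[t]
\caption{FeDXT: federated DXO on a tree}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,R-1$}
\STATE \textbf{Server:} draw the owner of each point in $\cB_t$ and $\cP_t$, or select all clients at an exact root. Send the owners their requests and the models $\w_s$, $s\in\cA(t)$.
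\STATE \textbf{Clients:} draw the requested points. Return $h(\w_s,\z)$, $s\in\cA(t)$, for points of $\cS_1$, and $h(\w_s,\z')$, $s\in\{t,p(t)\}$, for points of $\cS_2$.
\STATE \textbf{Server:} store the outputs of $\cB_t$. For the pairs in $\cP_t$ and $s\in\{t,p(t)\}$, compute the coefficients by \eqref{eq:u} and \eqref{eq:split}. Add those belonging to the same point and model, with their batch weights, and send the sums to the owners.
\STATE \textbf{Clients:} multiply by the local Jacobians and return their part of the average in~\eqref{eq:v}.
\STATE \textbf{Server:} form $\vv_t$ and set $\w_{t+1}=\w_t-\eta\vv_t$.
\ENDFOR
\STATE Output a uniformly chosen element of $\w_0,\dots,\w_{R-1}$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item Each $h(\cdot,\z)$ is $C_h$-Lipschitz, has an $L_h$-Lipschitz Jacobian, and takes values in a convex set $\cY\subseteq\R^{d_o}$.
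\item On $\cY\times\cY$, the loss $\ell$ is $C_\ell$-Lipschitz and $L_\ell$-smooth, and $|\ell(a,b)-\ell(a,b')|\le2C_0$.
\item The function $f:\R\to\R$ is $C_f$-Lipschitz and $L_f$-smooth.
\item $F(\w_0)-\inf F\le\Delta$.
\end{itemize}
\end{assumption}

Assumption~3.3 of \cite{fedxl} requires $|\ell|\le C_0$, and it implies ours with $\Delta=2C_fC_0$. If $f$ is given only on a closed interval containing the values of $\ell$, we extend it affinely. Define
\[
C_g=2C_\ell C_h,\quad L_g=2L_\ell C_h^2+2C_\ell L_h,\quad L=L_fC_g^2+C_fL_g,\quad\sigma^2=C_g^2(C_f^2+L_f^2C_0^2).
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Set $\eta=1/(5L)$, $R=\lceil30L\Delta/\epsilon^2\rceil$ and $B=\lceil9\sigma^2/\epsilon^2\rceil$. For either kind of root, let $\bar N=\min\{N,\bar n\}$, $K=\lceil\log_4\bar n\rceil$, $K'=\lceil\log_4\bar N\rceil$ and
\begin{equation}\label{eq:b}
b_k=4^k\big(1+\min\{K-k,\,|K'-k|\}\big)^2,\qquad0\le k<K.
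\end{equation}
Then Algorithm~\ref{alg} satisfies
\[
\frac1R\sum_{t=0}^{R-1}\E\|\nabla F(\w_t)\|^2\le\epsilon^2.
\]
It uses $2R$ rounds, $O(\bar N+\sqrt{\bar N}R)$ contacts and $O(W)$ samples, where $W=\bar n+\sqrt{\bar n}R$ and the hidden constants are absolute. With sampled roots, each client uses $O(W/N)$ samples in expectation. The same is true with exact roots if each client holds $O(n/N)$ points.
\end{theorem}

\noindent\textbf{Remark.} Regard the constants of Assumption~\ref{ass} as fixed. Sampled roots give $O(1/\epsilon^2)$ rounds and $O(1/(N\epsilon^3))$ expected samples per client. These improve on FeDXL2 by factors of $\sqrt M/\epsilon$ and $NM/\epsilon$. For linear $f$, both improve on FeDXL1 by $1/\epsilon$. Choosing the roots so that $\bar n=\min\{n,B\}$ gives, in a single run,
\begin{equation}\label{eq:rates}
O\Big(\frac1{\epsilon^2}\Big)\text{ rounds},\quad O\Big(\frac{\min\{\sqrt N,1/\epsilon\}}{\epsilon^2}\Big)\text{ contacts},\quad O\Big(\frac{\min\{\sqrt n,1/\epsilon\}}{\epsilon^2}\Big)\text{ samples}.
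\end{equation}

In one iteration, a participating client receives at most $K+1=O(\log(1/\epsilon))$ models and returns one vector in $\R^d$. It also exchanges $O(d_o)$ numbers per sample. Raw data are never sent. The server evaluates $\ell$ and $\nabla\ell$ on outputs $O(\min\{|\cS_1|,\bar n\}W)$ times (Appendix~\ref{app:main}). This is $O(|\cS_1|/\epsilon^3)$, against $NM/\epsilon^4\ge|\cS_1|/\epsilon^4$ in FeDXL2.

\medskip\noindent\textbf{Idea of the Analysis.} For each fixed $\z$, the error of $u_t(\z)$ is a sum of martingale differences, whether or not $\z$ has ever been drawn. Hence we need neither a staleness bound nor uniform convergence over outputs, and neither $M$ nor $d_o$ enters. Moreover, $|u_t(\z)-u_{p(t)}(\z)|\le C_g\|\w_t-\w_{p(t)}\|$ holds surely. This bounds the variance in~\eqref{eq:v} using only the Lipschitz continuity of $f'$.

\subsection{FeDXT for DXO with bounded scalar scores}
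Suppose that $\cY=[-Y,Y]$, as for a network ending in a sigmoid. We can then accelerate the server by linear binning, a standard device in kernel smoothing~\cite{binning}. Divide $\cY$ into $J$ equal intervals with endpoints $a_0,\dots,a_J$. Let $\psi(a)\in\R^{J+1}$ hold the linear interpolation weights of $a$, at most two of which are nonzero. The bilinear interpolant of $\ell$ is
\[
\tilde\ell(a,b)=\psi(a)^\top\mathbf L\,\psi(b),\qquad\mathbf L_{ij}=\ell(a_i,a_j).
\]
We replace $\ell$ by $\tilde\ell$ in~\eqref{eq:u}, and nowhere else.

\begin{theorem}\label{thm:scalar}
Let Assumption~\ref{ass} hold with $\cY=[-Y,Y]$, and set $J=1+\lfloor Y\sqrt{3L_fC_gL_\ell/\epsilon}\rfloor$. With sampled roots, the modified algorithm satisfies all conclusions of Theorem~\ref{thm:main}. The server computes all coefficients with $O(W+J^2)$ evaluations of $\ell$, $\nabla\ell$ and $f'$, and $O(W+RJ^2)$ further scalar operations.
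\end{theorem}

\noindent\textbf{Remark.} Since $J^2=O(1/\epsilon)$, both quantities are $O(1/\epsilon^3)$. The total cost is therefore $O(1/\epsilon^3)$ even if every pairwise loss is charged as a sample.

\subsection{Lower bounds for federated DXO}
We allow any randomized algorithm that knows $f$ and $\ell$ and learns about $h$ only through samples. Messages are arbitrary, and a contacted client may make many adaptive evaluations before it replies.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $N\ge2$ and $M,Q\ge1$ be integers, let $n=2NM$, and let $0<\epsilon\le\epsilon_0$. Fix one of the budgets
\[
\text{(a) }\frac c{\epsilon^2}\text{ rounds},\quad\text{(b) }\frac{c\min\{\sqrt N,1/\epsilon\}}{\epsilon^2}\text{ contacts},\quad\text{(c) }\frac{c\min\{\sqrt n,1/\epsilon\}}{\epsilon^2}\text{ samples}.
\]
There is a distribution over instances of~\eqref{eq:F} with $|\cS_1^i|=|\cS_2^i|=M$ and $d_o=1$, satisfying Assumption~\ref{ass} with $\w_0=0$ and absolute constants, such that the following holds. If an algorithm respects the budget and uses at most $Q$ samples, its output $\hat\w$ satisfies
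\[
\Pr\big(\|\nabla F(\hat\w)\|>2\epsilon\big)\ge1/2.
\]
For algorithms whose queries and output have norm at most a prescribed $\rho_0<\infty$, the instances can also be chosen with $\cY=[-1,1]$ and $|\ell|\le2$.
\end{theorem}

\noindent\textbf{Remark.} The conclusion gives $\E\|\nabla F(\hat\w)\|^2>\epsilon^2$, so all three bounds in~\eqref{eq:rates} are tight. The numbers $Q$ and $\rho_0$ are arbitrary and affect only the dimension $d$. The last statement covers the bounded losses of~\cite{fedxl} and the setting of Theorem~\ref{thm:scalar}. It applies to FeDXL and FeDXT, whose step lengths have bounds independent of $d$. The hard instances are ERM problems, so in these three resources DXO has the same worst-case complexity as ERM.

\section{Conclusion}
Reconstructing inner estimates along a tree removes the factor $M$ from federated X-risk optimization and saves a further factor $1/\epsilon$ in both rounds and samples. This closes the communication gap left in~\cite{fedxl}. The resulting numbers of rounds, contacts and samples are optimal up to constants.

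\section{Limitations}
Optimality refers to $\epsilon$, $N$ and $n$, in high dimension and with the other constants fixed. We do not claim it for the number of bits sent. Outside the setting of Theorem~\ref{thm:scalar}, our bound on the server's loss evaluations can reach order $\epsilon^{-5}$. Thus Theorem~\ref{thm:main} does not give an $O(\epsilon^{-3})$ rate for general conditional stochastic optimization. The algorithm uses occasional large batches and assumes that sampled clients respond. Sharing outputs carries no formal privacy guarantee. We report no experiments.

\appendix
\section{Analysis of FeDXT}
By the chain rule, each $\ell(\cdot,\z,\z')$ is $C_g$-Lipschitz and $L_g$-smooth in $\w$. By~\eqref{eq:grad}, $F$ is $L$-smooth. To treat both upper bounds together, we let~\eqref{eq:u} use any function $\tilde\ell(\w,\z,\z')$ with the following properties.
\begin{itemize}
\item[(P1)] It is $C_g$-Lipschitz in $\w$.
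\item[(P2)] For fixed $\w$ and $\z$, its values lie in an interval of length $2C_0$.
\item[(P3)] $|\tilde\ell-\ell|\le\zeta$, where $L_fC_g\zeta\le\epsilon/3$.
\end{itemize}
Theorem~\ref{thm:main} is the case $\tilde\ell=\ell$. Define $\tilde g(\w,\z)=\E_{\z'\sim P_2}\tilde\ell(\w,\z,\z')$ and
\[
V_t=\sum_{s\in\cA(t),\ k(s)<K}\frac{\E\|\w_s-\w_{p(s)}\|^2}{b_{k(s)}}.
\]
Let $\cF_s$ be generated by the batches of the iterations before $s$, and let $\cF_s'$ be generated by $\cF_s$ and $\cB_s$. Then $\w_0,\dots,\w_s$ are $\cF_s$-measurable, and the functions $u_s$, $G_s$ and $G_{p(s)}$ are $\cF_s'$-measurable. The batch $\cB_s$ is independent of $\cF_s$, and $\cP_s$ is independent of $\cF_s'$.

\subsection{Analysis of the inner estimator $u$}
\begin{lemma}\label{lem:u}
For every $t$ and every fixed $\z\in\cS_1$,
\[
\E|u_t(\z)-\tilde g(\w_t,\z)|^2\le C_0^2/B+C_g^2V_t.
\]
If $t$ is not a root, then surely $|u_t(\z)-u_{p(t)}(\z)|\le C_g\|\w_t-\w_{p(t)}\|$.
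\end{lemma}
\begin{proof}
Put $\delta_s(\z')=\tilde\ell(\w_s,\z,\z')-\tilde\ell(\w_{p(s)},\z,\z')$. The $P_2$-means of $\delta_s$ telescope along $\cA(t)$ to $\tilde g(\w_t,\z)$. Hence
\[
u_t(\z)-\tilde g(\w_t,\z)=\sum_{s\in\cA(t)}e_s,\qquad e_s=\E_{\z'\in\cB_s}\delta_s(\z')-\E_{\z'\sim P_2}\delta_s(\z').
\]
The set $\cA(t)$ is deterministic, $e_s$ is $\cF_{s+1}$-measurable, and $\E[e_s\mid\cF_s]=0$. The terms are therefore orthogonal.

At an exact root, $e_s=0$. At a sampled root, (P2) bounds the variance of $\delta_s$ by $C_0^2$, so $\E e_s^2\le C_0^2/B$. At any other $s$, (P1) gives $|\delta_s|\le C_g\|\w_s-\w_{p(s)}\|$, so $\E e_s^2\le C_g^2\E\|\w_s-\w_{p(s)}\|^2/b_{k(s)}$. Summing proves the first claim. The second follows from $u_t(\z)-u_{p(t)}(\z)=\E_{\z'\in\cB_t}\delta_t(\z')$.
\end{proof}

\subsection{Analysis of the gradient estimator}
\begin{lemma}\label{lem:v}
For every $t$, $\ \E\|\vv_t-\nabla F(\w_t)\|^2\le3\sigma^2/B+6L^2V_t+\epsilon^2/3$.
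\end{lemma}
\begin{proof}
Let $\bar G_s$ be the mean of $G_s$ under $P_1\otimes P_2$. Unrolling~\eqref{eq:v} gives
\[
\vv_t-\bar G_t=\sum_{s\in\cA(t)}\Big(\E_{(\z,\z')\in\cP_s}[G_s-G_{p(s)}]-(\bar G_s-\bar G_{p(s)})\Big).
\]
Term $s$ is $\cF_{s+1}$-measurable and has mean zero given $\cF_s'$, so these terms are also orthogonal. We always have $\|G_s\|\le C_fC_g$. If $s$ is not a root, Lemma~\ref{lem:u} gives, for all $\z,\z'$,
\[
\|G_s-G_{p(s)}\|\le L_fC_g|u_s(\z)-u_{p(s)}(\z)|+C_fL_g\|\w_s-\w_{p(s)}\|\le L\|\w_s-\w_{p(s)}\|.
\]
Thus $\E\|\vv_t-\bar G_t\|^2\le C_f^2C_g^2/B+L^2V_t$. Comparison with~\eqref{eq:grad} and (P3) give
\[
\|\bar G_t-\nabla F(\w_t)\|\le L_fC_g\,\E_{\z\sim P_1}|u_t(\z)-\tilde g(\w_t,\z)|+\epsilon/3.
\]
Using $(a+b+c)^2\le3(a^2+b^2+c^2)$, Jensen's inequality and Lemma~\ref{lem:u}, we obtain
\[
\E\|\vv_t-\nabla F(\w_t)\|^2\le3\Big(\frac{C_f^2C_g^2}B+L^2V_t\Big)+3L_f^2C_g^2\Big(\frac{C_0^2}B+C_g^2V_t\Big)+\frac{\epsilon^2}3.
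\]
The claim follows from $L_fC_g^2\le L$.
\end{proof}

\begin{lemma}\label{lem:tree}
$\sum_{t<R}V_t\le3\eta^2\sum_{t<R}\E\|\vv_t\|^2$.
\end{lemma}
\begin{proof}
Let $s$ have level $k<K$. If $s\in\cA(t)$, then $t-s$ is a sum of distinct powers of two smaller than $2^k$. So $s$ lies on at most $2^k$ paths. By Cauchy--Schwarz,
\[
\|\w_s-\w_{p(s)}\|^2\le2^k\eta^2\sum_{t=s-2^k}^{s-1}\|\vv_t\|^2.
\]
These ranges of $t$ are disjoint for distinct $s$ of level $k$. Level $k$ therefore contributes at most $(4^k/b_k)\,\eta^2\sum_{t<R}\E\|\vv_t\|^2$ to $\sum_{t<R}V_t$. Finally, \eqref{eq:b} gives
\[
\sum_{k<K}\frac{4^k}{b_k}\le\sum_{j\ge1}\frac1{(1+j)^2}+\sum_{j\in\mathbb Z}\frac1{(1+|j|)^2}=\frac{\pi^2}2-2<3.\qedhere
\]
\end{proof}

\subsection{Analysis of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Convergence.} We use the descent inequality in the form given in~\cite{page}. It follows from $L$-smoothness and $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$:
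\[
F(\w_{t+1})\le F(\w_t)-\frac\eta2\|\nabla F(\w_t)\|^2+\frac\eta2\|\vv_t-\nabla F(\w_t)\|^2-\frac\eta2(1-L\eta)\|\vv_t\|^2.
\]
Summing and applying Lemmas~\ref{lem:v} and~\ref{lem:tree} yields
\[
\frac1R\sum_{t<R}\E\|\nabla F(\w_t)\|^2\le\frac{2\Delta}{\eta R}+\frac{3\sigma^2}B+\frac{\epsilon^2}3-\frac{1-L\eta-18L^2\eta^2}R\sum_{t<R}\E\|\vv_t\|^2.
\]
Here $1-L\eta-18L^2\eta^2=2/25>0$, and each of the first two terms is at most $\epsilon^2/3$.

\emph{Samples.} There are at most $R/2^k$ iterations of level $k<K$ and at most $1+R/2^K$ roots. Also $\sqrt{\bar n}\le2^K\le2\sqrt{\bar n}$. An iteration of level $k<K$ uses $2b_k$ samples for $\cB_t$, $2b_k$ for the second points of $\cP_t$, and at most $(K-k+1)b_k$ for the first points. A root uses at most $3\bar n$. Writing $j=K-k$, the total is at most
\[
3\bar n\Big(1+\frac R{2^K}\Big)+R\,2^K\sum_{j\ge1}2^{-j}(1+j)^2(j+5)=O(W).
\]
Each drawn point has a uniform owner, so each client bears a fraction $1/N$ of these samples in expectation. The exception is an exact root, which costs client $i$ exactly $|\cS_1^i|+|\cS_2^i|$ samples. This proves both per-client claims.

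\emph{Rounds and contacts.} Each iteration has two rounds with the same clients. At most $\min\{N,3b_k\}$ clients take part at level $k<K$, and at most $3\bar N$ at a root. We sum these numbers over three groups of iterations.
\begin{itemize}
\item Non-root levels $k\le K'$ contribute at most $3R\,2^{K'}\sum_{j\ge0}2^{-j}(1+j)^2=O(\sqrt{\bar N}R)$.
\item Levels $K'<k<K$ occur only if $\bar N=N$. They contribute at most $NR\,2^{-K'}\le\sqrt{\bar N}R$.
\item Roots contribute at most $3\bar N(1+R/\sqrt{\bar n})\le3\bar N+3\sqrt{\bar N}R$.\qedhere
\end{itemize}
\end{proof}

We also verify the count of loss evaluations in the remark. A drawn pair needs at most two gradients of $\ell$, and an exact root needs $|\cS_1||\cS_2|$. If the summands of~\eqref{eq:u} are cached, each inner point of each batch is combined at most once with each $\z\in\cS_1$. The total is then $O(|\cS_1|W)$, which suffices for exact roots since $|\cS_1|\le n$. With sampled roots, a single value $u_t(\z)$ takes $O(B+\sum_{k<K}b_k)=O(\bar n)$ evaluations, so the total is also $O(\bar nW)$.

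\subsection{Analysis of Theorem~\ref{thm:scalar}}
\begin{proof}
With one argument fixed, $\tilde\ell$ is a convex combination of linear interpolants of $C_\ell$-Lipschitz functions. It is therefore $C_\ell$-Lipschitz in each argument, which gives (P1). The difference $\tilde\ell(a,b)-\tilde\ell(a,b')$ is a convex combination of the numbers $\ell(a_i,a_j)-\ell(a_i,a_{j'})$, which gives (P2).

Linear interpolation in one variable has error at most $L_\ell(2Y/J)^2/8$ and does not increase the supremum norm. Interpolating in the two variables in turn gives $|\tilde\ell-\ell|\le L_\ell Y^2/J^2$. The choice of $J$ gives (P3), so the preceding analysis applies.

The matrix $\mathbf L$ is computed once, from $(J+1)^2$ values of $\ell$. At iteration $s$ the server forms
\[
\mathbf y_s=\mathbf L\,\E_{\z'\in\cB_s}\psi(h(\w_s,\z')),\qquad\mathbf y_s'=\mathbf L\,\E_{\z'\in\cB_s}\psi(h(\w_{p(s)},\z'))
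\]
in $O(b_{k(s)}+J^2)$ operations. Then
\[
u_t(\z)=\sum_{s\in\cA(t)}\Big(\psi(h(\w_s,\z))^\top\mathbf y_s-\psi(h(\w_{p(s)},\z))^\top\mathbf y_s'\Big).
\]
Thus $u_t(\z)$ and $u_{p(t)}(\z)$ take $O(|\cA(t)|)$ operations, while $|\cA(t)|$ samples were charged for $\z$. Each pair needs at most two further evaluations of each of $f'$ and $\nabla\ell$. Summing over the iterations proves the theorem.
\end{proof}

\section{Analysis of the Lower Bounds}
\subsection{Construction of the chain}
Fix two nondecreasing $C^\infty$ functions. The function $\Gamma:\R\to[0,1]$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The function $\chi:\R\to[-2,2]$ is the identity on $[-1,1]$ and is constant on each of $(-\infty,-3]$ and $[3,\infty)$. All constants hidden by $O(\cdot)$ below depend only on these two functions.

Let $T,m\ge1$ and $x\in\R^{T\times m}$. For each row $j\in[T]$, define
\[
\pi_j^\pm=\frac1m\sum_{r=1}^m\Gamma(\pm\sqrt m\,x_{j,r}),\qquad A_j^\pm=\Gamma(4\pi_j^\pm),\qquad q_j=\frac1m\sum_{r=1}^m\chi(\sqrt m\,x_{j,r}).
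\]
Put $A_0^+=1$, $A_0^-=0$ and $A_j=A_j^++A_j^-$. The chain is
\[
H=\sum_{j=1}^T\Lambda_j,\qquad\Lambda_j=A_{j-1}^+(q_j+2)+A_{j-1}^-(q_j-2).
\]
We split it into $2m$ components, indexed by a \emph{type} $(\tau,r)\in\{0,1\}\times[m]$. Let
\[
\nu_{j,r}=\sqrt m\,\chi(x_{j,r})-\frac1{\sqrt m}\sum_{r'=1}^m\chi(x_{j,r'}),\qquad\Sigma_j=\sum_{k=j}^TA_k,\qquad\theta_j=A_{j-1}\big(1-\Gamma(\Sigma_j)\big),
\]
and
\[
H_{\tau,r}=\sum_{j\in[T],\ j\equiv\tau\ (\mathrm{mod}\ 2)}\big(\Lambda_j+\theta_j\nu_{j,r}\big).
\]
Since $\sum_r\nu_{j,r}=0$, we have $\sum_{\tau,r}H_{\tau,r}=mH$. The term $\nu_{j,r}$ will hide all but one new entry of a row from each component. The weights $\theta_j$ keep the sum of these terms Lipschitz.

\begin{lemma}\label{lem:bounds}
There is an absolute constant $C\ge1$ such that, everywhere,
\[
|H_{\tau,r}|\le C(T+\sqrt m),\qquad\|\nabla H_{\tau,r}\|\le C(\sqrt T+\sqrt m),\qquad\|\nabla^2H_{\tau,r}\|\le C\sqrt m.
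\]
\end{lemma}
\begin{proof}
The functions $\pi_j^\pm$ and $q_j$ are bounded and depend only on row $j$. Their partial derivatives are $O(1/\sqrt m)$, and their Hessians are diagonal with entries $O(1)$. Hence $A_j^\pm$ and $\Lambda_j$ have value, gradient and Hessian of norm $O(1)$. Links $\Lambda_j$ of the same parity involve disjoint rows. Their sum thus has value $O(T)$, gradient $O(\sqrt T)$ and Hessian $O(1)$.

The value, gradient and Hessian of $\nu_{j,r}$ have norm $O(\sqrt m)$. Fix $x$ and a unit direction $\xi$ with rows $\xi_j$, and let dots denote derivatives along $\xi$. By the product rule, it remains to show that
\begin{equation}\label{eq:theta}
\sum_{j=1}^T\big(|\theta_j|+|\dot\theta_j|+|\ddot\theta_j|\big)=O(1).
\end{equation}
Terms with $\Sigma_j\ge1$ vanish, because $1-\Gamma$ and its derivatives vanish on $[1,\infty)$. The remaining indices, if any, form an interval $\{j_0,\dots,T\}$, and $\sum_{k\ge j_0-1}A_k\le3$.

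A nonnegative $\beta$-smooth function $A$ satisfies $\|\nabla A\|^2\le2\beta A$. Therefore $|\dot A_k|=O(\sqrt{A_k}\,\|\xi_k\|)$ and $|\ddot A_k|=O(\|\xi_k\|^2)$ for $k\ge1$, while $A_0$ is constant. Cauchy--Schwarz gives
\[
\sum_{k\ge j_0-1}\big(A_k+|\dot A_k|+|\ddot A_k|\big)=O(1).
\]
In particular $\dot\Sigma_j$ and $\ddot\Sigma_j$ are $O(1)$ for $j\ge j_0$. So term $j$ of~\eqref{eq:theta} is $O(A_{j-1}+|\dot A_{j-1}|+|\ddot A_{j-1}|)$, and summing proves~\eqref{eq:theta}.
\end{proof}

Call an entry of $x$ \emph{small} if its absolute value is less than $1/(2\sqrt m)$.

\begin{lemma}\label{lem:large}
If all entries of row $T$ are small, then more than $m/2$ entries of $x$ satisfy both $|x_{j,r}|<1/\sqrt m$ and $\partial H/\partial x_{j,r}\ge1/\sqrt m$.
\end{lemma}
\begin{proof}
Since $\pi_T^\pm=0$, there is a first row $j$ with $\max\{\pi_j^+,\pi_j^-\}<1/4$. For this row, $A_{j-1}\ge1$. At most $m(\pi_j^++\pi_j^-)<m/2$ of its entries have $|x_{j,r}|\ge1/\sqrt m$. Each other entry has $\partial\Lambda_j/\partial x_{j,r}=A_{j-1}/\sqrt m\ge1/\sqrt m$.

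The only other link involving row $j$ is $\Lambda_{j+1}$, if $j<T$. It is nondecreasing in $x_{j,r}$, because $A_j^+$ is nondecreasing, $A_j^-$ is nonincreasing and $|q_{j+1}|\le2$.
\end{proof}

A \emph{state} is a pair $(j,I)$ with $j\in[T]$, $I\subseteq[m]$ and $|I|\le m/8$. Its set of \emph{known} entries is $\cK=([j-1]\times[m])\cup(\{j\}\times I)$. Let $U_\cK$ be the open set of those $x$ whose entries outside $\cK$ are all small. Given a type $(\tau,r)$, put $\cK'=\cK\cup\{(j,r)\}$ if $j\equiv\tau\pmod2$, and $\cK'=\cK$ otherwise.

\begin{lemma}\label{lem:hide}
On $U_\cK$, the function $H_{\tau,r}$ depends only on the entries in $\cK'$.
\end{lemma}
\begin{proof}
On $U_\cK$ we have $\pi_k^\pm\le1/8$, and hence $A_k^\pm=0$, for all $k\ge j$. The terms of $H_{\tau,r}$ with index above $j$ therefore vanish, and those with index below $j$ depend only on rows $1,\dots,j-1$. Also $\theta_j=A_{j-1}$.

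Term $j$ is present only if $j\equiv\tau$. It then equals $A_{j-1}(q_j+\nu_{j,r})+2(A_{j-1}^+-A_{j-1}^-)$, where
\[
q_j+\nu_{j,r}=\sqrt m\,\chi(x_{j,r})+\frac1m\sum_{r'=1}^m\Big[\chi(\sqrt m\,x_{j,r'})-\sqrt m\,\chi(x_{j,r'})\Big].
\]
The bracket is zero whenever $x_{j,r'}$ is small. Thus only the entries of row $j$ indexed by $I\cup\{r\}$ occur.
\end{proof}

\subsection{Analysis of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Step 1: the data.} Let $c_0=1/(32C)$ and $\epsilon_0=\sqrt{c_0}/4$. In cases (a) and (b), a \emph{unit} is a whole set $\cS_1^i$. In case (c), it is a single point of $\cS_1$. Let $y\in\{N,NM\}$ be the number of units. Take $m=1$ in case (a), and $m=\lfloor\min\{y/2,c_0/\epsilon^2\}\rfloor\ge1$ otherwise. Put $T=\lfloor c_0/(\epsilon^2\sqrt m)\rfloor$. Since $c_0/(\epsilon^2\sqrt m)\ge\sqrt{c_0}/\epsilon\ge4$,
\begin{equation}\label{eq:T}
T-1\ge\frac{c_0}{2\epsilon^2\sqrt m}.
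\end{equation}
Assign each of the $2m$ types to $\lfloor y/(2m)\rfloor$ units, and leave the other units without a type. All types then have the same $P_1$-mass $\mu\ge1/(4m)$.

\emph{Step 2: the instance.} Let $\w\in\R^{T\times m\times D}$, with $D$ chosen in Step~4. Draw independent uniform indices $\kappa_{j,r}\in[D]$. Set $\lambda=\epsilon\sqrt m$ and $x(\w)_{j,r}=w_{j,r,\kappa_{j,r}}/\lambda$. Define
\[
h_0(\w,\z)=16\,\epsilon\lambda\,H_{\tau,r}(x(\w))
\]
if $\z$ has type $(\tau,r)$, and $h_0=0$ for all other points, including those of $\cS_2$. Lemma~\ref{lem:bounds} gives
\[
|h_0|\le16C\epsilon^2(\sqrt m\,T+m)\le1,\quad\|\nabla h_0\|\le16C\epsilon(\sqrt T+\sqrt m)\le32C,\quad\|\nabla^2h_0\|\le16C.
\]
The $P_1$-mean of $h_0$ is $F_0(\w)=16\epsilon\lambda\mu m\,H(x(\w))$. If row $T$ of $x(\w)$ is small, Lemma~\ref{lem:large} provides more than $m/2$ coordinates $e$ of $\w$ with
\begin{equation}\label{eq:partial}
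|w_e|<\epsilon\qquad\text{and}\qquad\partial_eF_0(\w)\ge4\epsilon/\sqrt m.
\end{equation}

Let $f$ be the identity. For algorithms confined to radius $\rho_0$, take $h=h_0$, $\ell(a,b)=\chi(a)$ and $\rho=\rho_0$. Then $F=F_0$.

For unrestricted algorithms, let $C'=32C+\|\Gamma'\|_\infty+3$ and $\rho=4C'\sqrt m$. Take $\ell(a,b)=a$, keep $h=0$ on $\cS_2$, and for $\z\in\cS_1$ set
\[
h(\w,\z)=\big(1-\Gamma(\|\w\|/\rho)\big)h_0(\w,\z)+\phi(\w),\qquad\phi(\w)=C'\int_0^{\|\w\|}\Gamma(2s/\rho)\,ds.
\]
Both radial functions are constant on $\|\w\|\le\rho/4$, and their gradients and Hessians are $O(1)$. In both constructions, Assumption~\ref{ass} therefore holds with absolute constants and $\Delta=2$.

We claim that every permitted output $\w$ satisfies
\begin{equation}\label{eq:fail}
\|\w\|>\rho\ \text{ or row $T$ of $x(\w)$ is small}\quad\Longrightarrow\quad\|\nabla F(\w)\|>2\epsilon.
\end{equation}
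In the first construction this follows from~\eqref{eq:partial}. Consider the second. If $\|\w\|\ge\rho/2$, then $\|\nabla\phi\|=C'$, so $\|\nabla F\|\ge C'-32C-\|\Gamma'\|_\infty/\rho\ge3$. If $\|\w\|<\rho/2$, then $\nabla F=\nabla F_0+\beta\w$ with $0\le\beta\le4C'/\rho=1/\sqrt m$. The coordinates in~\eqref{eq:partial} then have $\partial_eF\ge3\epsilon/\sqrt m$, so $\|\nabla F\|>3\epsilon/\sqrt2>2\epsilon$.

\emph{Step 3: an idealized run.} During a round, a client sees only the server's messages and its own evaluations. We may therefore execute the clients one after another, starting with those of parity $\tau=0$ in case (a). Maintain one state, initially $(1,\emptyset)$.

When a point of type $(\tau,r)$ is queried, form $\cK'$ as in Lemma~\ref{lem:hide}. Return the value and gradient of the function obtained from $h$ by replacing all entries of $x(\w)$ outside $\cK'$ by zero. If $j\equiv\tau$, add $r$ to $I$. If this makes $|I|>m/8$, move to the state $(j+1,\emptyset)$. Points without a type are answered truthfully, since their outputs do not involve $\kappa$.

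The state advances slowly in each case.
\begin{itemize}
\item[(a)] Consecutive queries of one parity advance $j$ at most once. So $j$ grows by at most two per round.
\item[(b)] All typed queries in one contact have the same type. They add at most one index to $I$, because an advance of $j$ changes its parity.
\item[(c)] A sample adds at most one index to $I$.
\end{itemize}
Leaving a row takes more than $m/8$ additions. Reaching row $T$ thus takes at least $(T-1)/2$ rounds in case (a), and more than $(T-1)m/8$ contacts or samples in cases (b) and (c). In the latter cases $m\ge\frac12\min\{y/2,c_0/\epsilon^2\}$. By~\eqref{eq:T}, these requirements exceed the budgets when $c$ is a sufficiently small absolute constant. Hence no entry of row $T$ becomes known in the idealized run.

\emph{Step 4: comparison with the true run.} Call a query or output $\w$ of the idealized run \emph{lucky} if $\|\w\|\le\rho$ and $x(\w)\notin U_\cK$, where $\cK$ is the current known set. So far the run has read $\kappa$ only on $\cK$. Conditionally on the algorithm's random seed and the indices read, $\w$ and $\cK$ are fixed, and the remaining indices are independent and uniform.

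An entry $x(\w)_{j,r}$ fails to be small exactly when $|w_{j,r,\kappa_{j,r}}|\ge\epsilon/2$. A vector of norm at most $\rho$ has at most $4\rho^2/\epsilon^2$ coordinates this large. So $\w$ is lucky with probability at most $4\rho^2/(\epsilon^2D)$. Choose $D\ge8(Q+1)\rho^2/\epsilon^2$. With probability at least $1/2$, neither the output nor any query is lucky.

On this event every idealized answer is the true answer. For $\|\w\|\le\rho$ this follows from Lemma~\ref{lem:hide}, because $U_\cK$ is open and is preserved by zeroing entries outside $\cK'$. For $\|\w\|>\rho$, which occurs only in the second construction, $h$ does not involve $h_0$ near $\w$. By induction the two runs coincide. Their output is not lucky and row $T$ is unknown, so~\eqref{eq:fail} gives $\|\nabla F(\hat\w)\|>2\epsilon$.
\end{proof}

\end{document}
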